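# Almost sure sufficiency of second order necessary conditions in separable Banach spaces under a Gårding inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot's second order necessary conditions for mathematical programming and composite minimization come with sufficient counterparts in finite dimensions. We study these problems in separable Banach spaces, with arbitrary closed convex constraints, after a Gaussian linear form has been subtracted from the objective. We prove that almost surely, at Karush–Kuhn–Tucker points, the necessary condition is equivalent to local optimality and to quadratic growth, in two cases. In the first, the second derivatives are continuous for a Hilbert norm and the Hessian of a Lagrangian is a Legendre form. In the second there is no Legendre assumption, but the second derivatives are continuous for a weaker norm, tied to the covariance by a Hilbert–Schmidt condition; directions and growth are then measured in that norm. Any one multiplier may be used, and no constraint qualification is needed. The Hilbert–Schmidt condition is sharp for diagonal operators. An example shows that Penot's compound tangent sets cannot be replaced by the usual second order tangent sets.

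*Keywords:* Composite functions; Compound tangent sets; Entropy; Gaussian measures; Legendre forms; Quadratic growth; Second order conditions

A necessary condition is most useful when a point which satisfies it can be accepted as a solution. Penot [17] came close to this goal for the problems

$$(\mathscr M)\qquad\text{minimize } j(x)\quad\text{subject to } x\in B\cap k^{-1}(C),$$

$$(\mathscr C)\qquad\text{minimize } g(h(x))\quad\text{subject to } x\in D,$$

in which $j,k,h$ are smooth maps on a Banach space $X$, the sets $B,C,D$ are closed and convex, and $g$ is a closed proper convex function. His compound tangent sets sharpen the conditions of Kawasaki [14] and Cominetti [10], and the strict form of his inequality is sufficient when $X$ is finite dimensional. Four restrictions remain: the dimension, the gap between $\geq$ and $>$, the constraint qualification, and the dependence of the multiplier on the first and second order directions. The first is the most serious, since it excludes optimal control.

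Later results in infinite dimensions rest on further hypotheses. Typically the Hessian must be a Legendre form and the constraint must be polyhedric or second order regular [6]. The general theorem of Christof and Wachsmuth [9] requires a nondegeneracy condition of Legendre type, together with Mosco regularity of the feasible set or weak* continuity of the Hessian.

Another approach is to discard a null set of problems. It goes back to Spingarn and Rockafellar [19], and was developed for semialgebraic data in [5,11] and, at first order, for convex data in [12]. These works are finite dimensional.

We carry this approach to infinite dimensions and to arbitrary convex constraints. Let $(\mathscr M_p)$ and $(\mathscr C_p)$ be obtained by subtracting $\langle p,x\rangle$ from the objective, where $p$ is Gaussian. Assume that the spaces are separable and that the second derivatives are continuous for the norm in which growth is measured. We show that, for almost every $p$,

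$$\text{necessary condition}\iff\text{strict condition}\iff\text{local solution}\iff\text{quadratic growth}$$

at every Karush–Kuhn–Tucker (KKT) point where the Hessian of a Lagrangian satisfies a Gårding inequality. Moreover all the multipliers give the same second order expression.

There are two choices of norm. For the stronger one, the Gårding inequality is the Legendre condition, and the proof is a reduction to finite dimensions. For the weaker one the inequality holds automatically, so that problems such as elliptic control without a Tikhonov term are covered. This is our main case. Its proof shows that almost surely the objective and the constraints together supply an inequality of Legendre type, at all the critical points at once, saddle points included.

Section 1 states the result for an arbitrary lower semicontinuous (l.s.c.) function. Section 2 contains the main tool, an inequality for Gaussian measures, and Section 3 completes the proof. Problems $(\mathscr C)$ and $(\mathscr M)$ are treated in Section 4, and optimal control in Section 5.

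## 1. An almost sure converse of the second order Fermat's rule

Throughout, $(X,\|\cdot\|)$ is a separable Banach space, continuously and densely embedded in an infinite dimensional Hilbert space $H$ with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_H$. The choice $X=H$ is allowed. We fix a centered Gaussian measure $\gamma$ on $H$ with injective covariance operator $\Sigma$. The terms "null" and "almost every" refer to $\gamma$.

An operator $L$ on $H$ is called *admissible* if it is self-adjoint, positive and injective, and if $L=\Sigma^{1/2}T$ for a Hilbert–Schmidt operator $T$. We then write

$$\ell(L):=\|T\|_{HS},\qquad |x|_L^2:=\langle Lx,x\rangle .$$

Since $\Sigma$ has finite trace, it is admissible.

We fix an admissible operator $K$ and an orthonormal basis $(e_i)$ with $Ke_i=\kappa_ie_i$. Let $E_n$ be the span of $e_1,\dots,e_n$, let $P_n$ be the orthogonal projection onto $E_n$, and let $E=\bigcup_nE_n$. Directions will be measured in one of two norms:

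$$|\cdot|:=|\cdot|_H\quad\text{(the strong case)},\qquad |\cdot|:=|\cdot|_K\quad\text{(the weak case)}.$$

The completion $V$ of $X$ for $|\cdot|$ is a weighted $\ell^2$ space in the coordinates $\langle\cdot,e_i\rangle$. Thus $P_nv$ and $\langle v,e\rangle$ make sense for $v\in V$ and $e\in E$.

For $f:X\to\mathbb R\cup\{+\infty\}$ and $p\in H$, put $f_p=f-\langle p,\cdot\rangle$. When $f(a)<\infty$ and $v\in V$, put

$$f''(a,p,v):=\liminf_{(t,u)\rightsquigarrow(0_+,v)}2t^{-2}\big(f_p(a+tu)-f_p(a)\big),$$

where $(t,u)\rightsquigarrow(0_+,v)$ means that $t\to0_+$, $u\in X$, $|u-v|\to0$ and $\|tu\|\to0$. This function is l.s.c. on $V$. For $X=V$ it is the usual lower second order epi-derivative. If moreover $f=j+i_F$, where $i_F$ is the indicator function of a set $F$, its nonnegativity is the Fermat's rule of [17, Theorem 1.2].

We call $a$ a *proximal critical point* of $f_p$ if $f(a)<\infty$ and, for some $\alpha,\beta>0$,

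$$f_p(x)\geq f_p(a)+\alpha|x-a|^2-\beta|x-a|_K^2\quad\text{for } x \text{ near } a \text{ in } X. \tag{1}$$

In the weak case every local minimizer with finite value is such a point. In the strong case (1) is related to *Legendre forms*, that is, sums of a coercive and a weakly sequentially continuous quadratic form on $H$. Each such form dominates some $\alpha|\cdot|_H^2-\beta|\cdot|_K^2$, because a bounded sequence with $|v_n|_K\to0$ tends weakly to $0$.

Even with a Legendre Hessian, the strict form of Fermat's rule need not be sufficient.

**1.1 Example.** In $X=H=V=\mathbb R^2\times\ell^2$, with points $x=(r,s,y)$, let $f=j+i_F$, where

$$F=\Big\{\Big(\sum_n2^{-n}y_n,\ \sum_ny_n,\ y\Big):0\leq y_n\leq2^{-n}\Big\},\qquad j(x)=r+\tfrac12\|x\|^2-3s^2 .$$

The set $F$ is compact and convex, and $0$ is a proximal critical point. It is not a local minimizer: when the only nonzero coordinate of $y$ is $y_n=2^{-n}$, we have $j=-4^{-n}+\frac12 16^{-n}<0$.

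Suppose $f''(0,0,v)<\infty$. Along a sequence $t\to0_+$ there are points $x\in F$ with $x/t\to v$ and $r\leq ct^2$. Then $y_n\leq\min(2^{-n},c2^nt^2)$. Hence the third component of $v$ vanishes, $\sup_ny_n=o(t)$ and $\sum_n\sqrt{y_n}=O(\sqrt t)$. It follows that $s=o(t)$ and $v=0$. Thus $f''(0,0,v)=+\infty$ for every $v\neq0$.

Such behavior is exceptional.

**1.2 Theorem.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be l.s.c. In either case, the following holds for almost every $p$, at every proximal critical point $a$ of $f_p$. The function $f''(a,p,\cdot)$ is a nondegenerate quadratic form of finite index on a linear subspace of $V$, and is $+\infty$ elsewhere. The following assertions are equivalent:*

(a) *$f''(a,p,v)\geq0$ for each $v\in V$;*

(b) *$f''(a,p,v)>0$ for each $v\in V\setminus\{0\}$;*

(c) *$a$ is a local minimizer of $f_p$;*

(d) *for some $c>0$ one has $f_p(x)\geq f_p(a)+c|x-a|^2$ for $x$ near $a$ in $X$.*

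The proof is completed in Section 3. The weak case has the following immediate consequence.

**1.3 Corollary.** *Let $f$ be l.s.c. and let $K$ be admissible. For almost every $p$, each local minimizer $a$ of $f_p$ with finite value satisfies $f_p(x)\geq f_p(a)+c|x-a|_K^2$ near $a$, for some $c>0$.*

Among operators which are diagonal in an eigenbasis of $\Sigma$, admissibility is exactly what the weak case requires.

**1.4 Example.** Let $X=H=\ell^2$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. Let $K=\operatorname{diag}(\kappa_i)$ be bounded, with $\kappa_i>0$, but not admissible, so that $\sum\kappa_i^2/\sigma_i^2=\infty$. Choose a positive sequence $(c_i)\in\ell^2$ with $\sum c_i\kappa_i/\sigma_i=\infty$, and set

$$F=\prod_i[-c_i,c_i],\qquad f=i_F-\tfrac12|\cdot|_K^2 .$$

By the Borel–Cantelli lemma, for almost every $p$ no $p_i$ vanishes and the set $I=\{i:|p_i|<c_i\kappa_i\}$ is infinite. Put $a_i=-c_i\operatorname{sign}p_i$ for $i\in I$, and $a_i=c_i\operatorname{sign}p_i$ otherwise. Then $p_i+\kappa_ia_i$ is nonzero and has the sign of $a_i$. Therefore, for $x\in F$,

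$$f_p(x)-f_p(a)=\sum_i|p_i+\kappa_ia_i|\,|x_i-a_i|-\tfrac12|x-a|_K^2 .$$

So (1) holds with $|\cdot|=|\cdot|_K$, and $f''(a,p,\cdot)$ is the indicator function of $\{0\}$. Yet $a$ is not a local minimizer, since changing the sign of $a_i$ for one $i\in I$ lowers $f_p$ by $2c_i|p_i|$.

## 2. Gaussian measures and the Legendre inequality

We use the following standard facts.

Analytic sets are measurable for every Borel probability measure, analytic relations have measurable selections, and an injective continuous map between Polish spaces has a Borel range and a Borel inverse [15].

Since $E_m\subset\Sigma^{1/2}H$, the conditional measures of $\gamma$ on the *fibres* $\zeta+E_m$ are equivalent to Lebesgue measure [3]. Hence a measurable set is null iff it meets almost every fibre in a Lebesgue null set. We refer to this as Fubini's theorem.

A finite convex function on $\mathbb R^m$ has a second order expansion at almost every point, and its subgradients have the corresponding first order expansion there. This is Alexandrov's theorem [18, Chapter 13].

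Finally, the relative entropy $\mathrm{KL}(\nu|\mu)=\int\log(d\nu/d\mu)\,d\nu$ decreases under passage to marginals and is jointly l.s.c. for weak convergence. On $H$ it is the supremum of the relative entropies of the marginals on the first $m$ coordinates of an orthonormal basis. These properties follow from its variational formula [13]. We denote by $\operatorname{Ent}(\chi)=-\int\rho\log\rho$ the entropy of a random vector $\chi$ with density $\rho$.

For $\varepsilon=0$ the next lemma is due to Aishwarya and Li [1]. The doubling of the dimension in its proof is the device used in [2]. We need the fact that the argument tolerates an additive error, at a cost independent of the dimension.

**2.1 Lemma.** *Let $\xi,\chi$ be bounded random vectors in $\mathbb R^n$ such that, for all sample points $\omega,\omega'$ and some $\varepsilon\geq0$,*

$$|\chi(\omega)-\chi(\omega')|^2\geq|\xi(\omega)-\xi(\omega')|^2-\varepsilon .$$

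*If $\eta$ is an independent standard Gaussian vector and $\tau>0$, then*

$$\operatorname{Ent}(\chi+\sqrt\tau\,\eta)\geq\operatorname{Ent}(\xi+\sqrt\tau\,\eta)-\varepsilon/(4\tau).$$

**Proof.** By scaling we may take $\tau=1$. For $0\leq\theta\leq\pi/2$ let $Z=(\xi\cos\theta,\chi\sin\theta)$ and $\dot Z=\partial_\theta Z$. Let $\rho_\theta(y)=\mathbb E\,\phi(y-Z)$, where $\phi$ is the standard Gaussian density on $\mathbb R^{2n}$. Denote by $\mathbb E_y$ the expectation with weight $\phi(y-Z)/\rho_\theta(y)$, and put $b(y)=\mathbb E_y\dot Z$. Then $\partial_\theta\rho_\theta=-\operatorname{div}(\rho_\theta b)$. Two integrations by parts, justified by the boundedness of $Z$ and $\dot Z$, give

$$-\frac{d}{d\theta}\int\rho_\theta\log\rho_\theta=\int\rho_\theta\operatorname{div}b .$$

Differentiating the weight shows that $\operatorname{div}b(y)$ is the trace of the covariance of $\dot Z$ and $Z$ under $\mathbb E_y$. With primes denoting an independent copy, we get

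$$\operatorname{div}b(y)=\tfrac12\,\mathbb E_y\langle\dot Z-\dot Z',Z-Z'\rangle=\tfrac12\sin\theta\cos\theta\;\mathbb E_y\big(|\chi-\chi'|^2-|\xi-\xi'|^2\big).$$

This is at least $-\frac12\varepsilon\sin\theta\cos\theta$. Integrate over $\theta$ and cancel $\operatorname{Ent}(\eta)$ at the two ends. □

The next theorem replaces the area formula. Change of variables and Sard inequalities on Wiener space are known for shifts with suitable differentiability [20]. Here the shift need not even be single-valued.

**2.2 Theorem.** *Let $L$ be admissible and $\ell=\ell(L)$. Let $\mathscr R\subset H\times H$ be an analytic set of pairs $(x,p)$ with $|x|_H\leq R$, such that*

$$\langle p-p',x-x'\rangle\geq-\tfrac12|x-x'|_L^2\quad\text{for all }(x,p),(x',p')\in\mathscr R. \tag{2}$$

*Let $G=\{p:(x,p)\in\mathscr R\}$ and $G'=\{p+Lx:(x,p)\in\mathscr R\}$. If $\gamma(G)>0$, then*

$$\gamma(G')\geq\gamma(G)\exp\big(-R\ell\,\gamma(G)^{-1/2}-\tfrac12R^2\ell^2\big).$$

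**Proof.** By measurable selection and Lusin's theorem, $\mathscr R$ has continuous selections on compact subsets of $G$ whose measures approach $\gamma(G)$. So we may suppose that $G$ is compact and that $x$ is a continuous function of $p\in G$.

Give $p$ the law $\gamma(\cdot\,|G)$, and let $\nu$ be the law of $p+Lx$. Since $\nu(G')=1$, Jensen's inequality gives $-\log\gamma(G')\leq\mathrm{KL}(\nu|\gamma)$. It suffices to prove

$$\mathrm{KL}(\nu|\gamma)\leq c_0:=-\log\gamma(G)+R\ell\,\gamma(G)^{-1/2}+\tfrac12R^2\ell^2 . \tag{3}$$

Let $(b_i)$ be an orthonormal basis with $Lb_i=\lambda_ib_i$. Put

$$\pi_ny=\big(\lambda_i^{-1/2}\langle y,b_i\rangle\big)_{i\leq n},\qquad\xi=\pi_np,\qquad\chi=\pi_n(p+Lx).$$

For two points $p,p'$ of $G$ we have

$$|\chi-\chi'|^2-|\xi-\xi'|^2=\sum_{i\leq n}\langle2(p-p')+L(x-x'),b_i\rangle\langle x-x',b_i\rangle .$$

The full series is nonnegative by (2), and it converges uniformly by compactness. So Lemma 2.1 applies with errors $\varepsilon_n\to0$.

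Fix $\tau>0$. Let $\gamma_{n,\tau}$ be the centered Gaussian measure on $\mathbb R^n$ with covariance $\Lambda=\pi_n\Sigma\pi_n^*+\tau I$. Let $\mu_{n,\tau}$ and $\nu_{n,\tau}$ be the laws of $\xi+\sqrt\tau\eta$ and $\chi+\sqrt\tau\eta$. Since $\mu_{n,\tau}\leq\gamma(G)^{-1}\gamma_{n,\tau}$, we have $\mathrm{KL}(\mu_{n,\tau}|\gamma_{n,\tau})\leq-\log\gamma(G)$. Writing out the Gaussian density and using Lemma 2.1, we obtain

$$\mathrm{KL}(\nu_{n,\tau}|\gamma_{n,\tau})\leq-\log\gamma(G)+\frac{\varepsilon_n}{4\tau}+\tfrac12\mathbb E\big(|\Lambda^{-1/2}\chi|^2-|\Lambda^{-1/2}\xi|^2\big).$$

Write $L=\Sigma^{1/2}T$ and $J=\Lambda^{-1/2}\pi_n\Sigma^{1/2}$. Then $JJ^*\leq I$ and $\Lambda^{-1/2}(\chi-\xi)=JTx$. The last term above is therefore at most

$$R\,\mathbb E\,|T^*J^*\Lambda^{-1/2}\pi_np|_H+\tfrac12R^2\ell^2 .$$

Under $\gamma$, the vector $\Lambda^{-1/2}\pi_np$ has covariance $JJ^*\leq I$, so the norm in this expression has second moment at most $\ell^2$. Its mean under $\gamma(\cdot\,|G)$ is then at most $\ell\gamma(G)^{-1/2}$.

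Passing to the first $m\leq n$ coordinates, we get

$$\mathrm{KL}(\nu_{m,\tau}|\gamma_{m,\tau})\leq c_0+\varepsilon_n/(4\tau).$$

Let $n\to\infty$, then $\tau\to0$, then $m\to\infty$. This proves (3). □

The first application follows the pattern of the Alexandrov–Bakelman–Pucci estimate for contact sets.

**2.3 Corollary.** *Let $\psi$ be a closed proper convex function on $H$ whose domain lies in the ball $\{|x|_H\leq R\}$. Let $L$ be admissible and $\ell=\ell(L)$. The set of $\zeta$ for which some $b\in\operatorname{dom}\psi$ satisfies*

$$\psi(x)\geq\psi(b)+\langle\zeta,x-b\rangle+\tfrac12|x-b|_L^2\quad\text{for all }x\in H \tag{4}$$

*has measure at least $\exp(-R\ell-\frac12R^2\ell^2)$.*

**Proof.** This set is the projection of a closed set, hence measurable. Since $L$ is compact, $\psi-\frac12|\cdot|_L^2-\langle p,\cdot\rangle$ attains its minimum for each $p$. The pairs $(b,p)$, with $b$ a minimizer, form a closed monotone relation. For such a pair (4) holds with $\zeta=p+Lb$. Apply Theorem 2.2 with $G=H$. □

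Write $K=\Sigma^{1/2}T$, and choose positive numbers $m_i\to\infty$ with $\sum m_i^2|Te_i|_H^2<\infty$. The operator $\hat K$ given by $\hat Ke_i=m_i\kappa_ie_i$ is admissible. Letting $\varepsilon\to0$ in Corollary 2.3, we find that

$$\text{for almost every }\zeta,\ \text{(4) holds with }L=\varepsilon\hat K\text{ for some }\varepsilon>0\text{ and some }b. \tag{5}$$

We can now prove the announced inequality of Legendre type.

**2.4 Proposition.** *Let $f$ be l.s.c. For almost every $p$ and every proximal critical point $a$ of $f_p$, there exist $n\in\mathbb N$ and $\alpha,\beta>0$ such that, for $x$ near $a$,*

$$f_p(x)\geq f_p(a)+\tfrac12\alpha|x-a|^2-\tfrac12\beta|P_n(x-a)|_H^2 . \tag{6}$$

**Proof.** In the strong case this follows from (1) for every $p$, since $\kappa_i\to0$. Consider the weak case.

Let $\mathscr U$ be the family of closed balls of $X$ which meet $\operatorname{dom}f$, have rational radii, and have centers in a fixed countable dense set. For $U\in\mathscr U$ and an integer $r\geq1$, let $\mathscr R$ be the closed set of pairs $(a,p)\in U\times H$ such that

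$$f_p(x)\geq f_p(a)-\tfrac12r|x-a|_K^2\quad\text{for all }x\in U .$$

Each pair satisfying (1) belongs to one of these countably many sets, with $a\in\operatorname{int}U$. So we may fix a nonempty $\mathscr R$. Adding the inequalities for two of its pairs gives (2) with $L=2rK$.

Define $\varphi=f+r|\cdot|_K^2$ on $U$ and $\varphi=+\infty$ on $H\setminus U$. Let $\psi$ be the closed convex hull of $\varphi$ in $H$. For $(a,p)\in\mathscr R$ and $\zeta=p+2rKa$ we have

$$\varphi(x)\geq\varphi(a)+\langle\zeta,x-a\rangle+\tfrac12r|x-a|_K^2 .$$

The right-hand side is convex and continuous, so it also bounds $\psi$ from below. Hence $\psi(a)=\varphi(a)$, and $a$ is the only minimizer of $\psi-\langle\zeta,\cdot\rangle$.

Let $N$ be a Borel null set outside which (5) holds for $\psi$. Apply Theorem 2.2 to the relation $\{(a,p)\in\mathscr R:p+2rKa\in N\}$. Its set $G'$ is null, so its set $G$ is null. For $p\notin G$ and any $(a,p)\in\mathscr R$, property (5) holds at $\zeta$, necessarily with $b=a$. Since $\varphi\geq\psi$, we get

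$$f_p(x)-f_p(a)\geq\sum_i\big(\tfrac12\varepsilon m_i-r\big)\kappa_i\langle x-a,e_i\rangle^2\quad\text{for }x\in U .$$

As $m_i\to\infty$, this implies (6). □

The same tools give a form of Alexandrov's theorem with a uniform remainder. It is not needed below.

**2.5 Corollary.** *Let $\Phi$ be a Lipschitz convex function on $H$ and let $K$ be admissible. For almost every $\zeta$ there are $b\in H$ and a continuous quadratic form $Q$ on $H$ such that*

$$\Phi(\zeta+K^{1/2}x)=\Phi(\zeta)+\langle b,K^{1/2}x\rangle+Q(x)+o(|x|_H^2).$$

**Proof.** Apply (5) to the conjugate $\psi=\Phi^*$. By conjugacy, the convex functions

$$x\mapsto t^{-2}\big(\Phi(\zeta+t\hat K^{1/2}x)-\Phi(\zeta)-t\langle b,\hat K^{1/2}x\rangle\big)$$

lie between $0$ and $|x|_H^2/(2\varepsilon)$. They are therefore equi-Lipschitz on bounded sets. By the theorems of Alexandrov and Fubini, for almost every $\zeta$ they converge on each $E_m$ to a quadratic form as $t\to0_+$. Hence they converge uniformly on compact sets to a continuous quadratic form. It remains to note that $\hat K^{-1/2}K^{1/2}$ is compact. □

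For $K=\Sigma$, Corollaries 2.3 and 2.5 concern the supremum of a Gaussian process. In that case they are close to Ota's study of near-maximizers [16], which also uses Alexandrov's theorem. For other results on second derivatives of convex functions in infinite dimensions see [4,7,21].

## 3. Arcs of critical points

Inequality (6) allows a reduction to finite dimensional fibres. On these we use the familiar parametrization of a subdifferential graph, as in [12]. In order to treat multipliers later, we prove slightly more than Theorem 1.2.

**3.1 Definition.** An *arc at $(a,p)$ with velocity* $(w,d)\in V\times E$ is a family $(a_t,p_t)$ in $X\times H$, defined for small $t>0$, such that as $t\to0_+$:

(i) $\|a_t-a\|\to0$ and $t^{-1}(a_t-a)\to w$ in $V$;

(ii) $t^{-1}(p_t-p)$ stays in some $E_m$ and tends to $d$;

(iii) $2t^{-2}(f_p(a_t)-f_p(a))\to f''(a,p,w)\in\mathbb R$.

**3.2 Proposition.** *Let $f$ be l.s.c. and let $\mathscr B\subset X\times H$ be closed. For almost every $p$, the conclusions of Theorem 1.2 hold at every proximal critical point $a$ of $f_p$ with $(a,p)\in\mathscr B$. Moreover, for all $v\in V$ and $c\geq0$,*

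$$f''(a,p,v)\leq\sup\big\{f''(a,p,w)+2\langle v-w,d\rangle-c|v-w|^2\big\}, \tag{7}$$

*the supremum being taken over the velocities of arcs at $(a,p)$ contained in $\mathscr B$.*

Theorem 1.2 follows by taking $\mathscr B=X\times H$.

**Proof.** By Proposition 2.4 it suffices to fix $U\in\mathscr U$, $n\in\mathbb N$ and rational $\alpha,\beta>0$, and to consider the closed set $\mathscr L$ of pairs $(a,p)\in\mathscr B$ for which $a\in U$ and (6) holds on $U$. We must treat those pairs for which $a\in\operatorname{int}U$. Suppose $\mathscr L\neq\emptyset$, and put

$$P=P_n,\qquad\varphi=f+\tfrac12\beta|P\cdot|_H^2+i_U .$$

The conjugate $\varphi^*$ is a finite Lipschitz convex function on $H$. For $(a,p)\in\mathscr L$ and $\zeta=p+\beta Pa$, inequality (6) reads

$$\delta(x):=\varphi(x)-\varphi(a)-\langle\zeta,x-a\rangle\geq\tfrac12\alpha|x-a|^2 , \tag{8}$$

because $\delta(x)=f_p(x)-f_p(a)+\frac12\beta|P(x-a)|_H^2$ on $U$. Adding two such inequalities gives

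$$\alpha|a-a'|^2\leq\langle a-a',\zeta-\zeta'\rangle . \tag{9}$$

Thus $\zeta$ determines $(a,p)$. It ranges over a Borel set $G$, and the maps $a(\zeta)\in X$ and $p(\zeta)=\zeta-\beta Pa(\zeta)$ are Borel. By (9), $a(\cdot)$ is Lipschitz into $V$ on each set $G\cap(\zeta+E_m)$.

*The exceptional set.* By Lusin's theorem, $G$ is covered up to a null set by countably many compact subsets $G_k$ on which $a(\cdot)$ is continuous into $X$. Call $\zeta$ *regular* if it lies in some $G_k$ and, for every $m\geq n$:

- $\zeta$ is a density point of $G_k$ in the fibre $\zeta+E_m$;
- the restriction of $a(\cdot)$ to $G_k\cap(\zeta+E_m)$ is differentiable at $\zeta$ as a map into $V$;
- the expansions of Alexandrov's theorem hold at $\zeta$ for the restriction of $\varphi^*$ to this fibre.

These conditions define a Borel set. They hold almost everywhere on $G$, by Fubini's theorem combined with the theorems of Lebesgue, of Kirszbraun and Rademacher, and of Alexandrov.

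At a regular point the derivatives of $a(\cdot)$ define a linear map $A:E\to V$. Since $P_ma(\cdot)$ is a subgradient of $\varphi^*$ along the fibre, the Hessian of $\varphi^*$ there is $\langle Ae,e'\rangle$. In particular this form is symmetric.

Let $G_0$ consist of the points of $G$ which are not regular, together with the regular points where $I-\beta PA$ is singular on $E_n$. The map $p(\cdot)$ preserves the fibres parallel to $E_n$ and is Lipschitz on each of them, with derivative $I-\beta PA$ at regular points. By the area formula, the analytic set $p(G_0)$ meets almost every fibre in a Lebesgue null set. So it is null.

From now on $(a,p)\in\mathscr L$, $a\in\operatorname{int}U$ and $p\notin p(G_0)$. Then $\zeta$ is regular and $I-\beta PA$ is invertible on $E_n$.

*The second derivative.* For $e\in E_m$ we have

$$\delta^*(e):=\varphi^*(\zeta+e)-\varphi^*(\zeta)-\langle a,e\rangle=\tfrac12\langle Ae,e\rangle+o(|e|_H^2).$$

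Fenchel's inequality takes the form

$$\delta(x)+\delta^*(e)\geq\langle x-a,e\rangle , \tag{10}$$

with equality when $\zeta+e\in G$ and $x=a(\zeta+e)$. Taking $x=a+tu$ and replacing $e$ by $te$, we obtain $f''(a,p,v)\geq q(v)$, where

$$q(v):=Q(v)-\beta|Pv|_H^2,\qquad Q(v):=\sup_{e\in E}\big(2\langle v,e\rangle-\langle Ae,e\rangle\big).$$

By (9), $\alpha|Ae|^2\leq\langle Ae,e\rangle$. Hence $(Ae,Ae')_W:=\langle Ae,e'\rangle$ is a scalar product on $A(E)$, and the completion $W$ maps continuously into $V$. This map is injective, because $(w,Ae)_W=\langle w,e\rangle$. The same identity gives $Q(w)=(w,w)_W$ on $W$. Conversely, if $Q(v)<\infty$, the Riesz theorem provides $w\in W$ with $\langle w,e\rangle=\langle v,e\rangle$ for all $e\in E$, so that $v=w$. Thus $Q=+\infty$ outside $W$.

Given $e\in E_m$ with $m\geq n$, the density property yields $e_t\to e$ in $E_m$ with $\zeta_t:=\zeta+te_t\in G_k$. Put $a_t=a(\zeta_t)$ and $p_t=p(\zeta_t)$. The case of equality in (10) gives $\delta(a_t)=\frac12t^2\langle Ae,e\rangle+o(t^2)$. Consequently $f''(a,p,Ae)=q(Ae)$, and $(a_t,p_t)$ is an arc in $\mathscr B$ with velocity

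$$w=Ae,\qquad d=e-\beta PAe . \tag{11}$$

Since $A(E)$ is dense in $W$ and $f''(a,p,\cdot)$ is l.s.c., we conclude that $f''(a,p,\cdot)=q$ on $V$.

The form $q$ is positive definite on $W\cap\ker P$, so its index is at most $n$. A vector $v$ in its kernel satisfies $v=\beta APv$. Then $(I-\beta PA)Pv=0$, whence $Pv=0$ and $v=0$. So $q$ is nondegenerate.

*The equivalences.* Assertion (d) implies (b) and (c), and each of these implies (a), since $q(0)=0$. Assume (a). Let $e\in E_n$ be a unit eigenvector of $PA$, with eigenvalue $\lambda\geq0$. Then $0\leq q(Ae)=\lambda-\beta\lambda^2$. As $\beta\lambda\neq1$, we get $\beta\lambda<1$.

Hence there is $\beta'>\beta$ such that $\delta^*(e)\leq|e|_H^2/(2\beta')$ for all small $e\in E_n$. Taking $e=\beta'P(x-a)$ in (10), we find

$$\delta(x)\geq\tfrac12\beta'|P(x-a)|_H^2\quad\text{for } x \text{ near } a .$$

Combine this inequality and (8) with the weights $\beta/\beta'$ and $1-\beta/\beta'$. The result is (d), with $c=\frac12\alpha(1-\beta/\beta')$.

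*Proof of (7).* For the velocity (11), the expression in braces equals

$$2\langle v,e\rangle-\langle Ae,e\rangle-\beta|Pv|_H^2+\beta|P(v-Ae)|_H^2-c|v-Ae|^2 .$$

If $v\in W$, it tends to $q(v)$ as $Ae\to v$ in $W$. If $v\notin W$, we use $|v-Ae|^2\leq2|v|^2+2\alpha^{-1}\langle Ae,e\rangle$. Up to a constant, the expression is then at least $2\langle v,e\rangle-(1+2c/\alpha)\langle Ae,e\rangle$, whose supremum is $Q(v)/(1+2c/\alpha)=+\infty$. □

## 4. Composite minimization and mathematical programming without qualification

Let $Y$ be a separable Banach space, $g:Y\to\mathbb R\cup\{+\infty\}$ a closed proper convex function, and $D\subset X$ a closed convex set. We require of $h:X\to Y$ the following smoothness.

(S) *The map $h$ is of class $C^2$. Each $h''(x)$ extends to a continuous bilinear map on $V\times V$, and the extension depends continuously, in norm, on $x\in X$.*

When $X=V$ this only says that $h$ is of class $C^2$. The set of multipliers of $(\mathscr C_p)$ at $a\in D$ is

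$$M(a,p)=\big\{y^*\in\partial g(h(a)):\ \langle y^*,h'(a)(x-a)\rangle\geq\langle p,x-a\rangle\ \text{ for all }x\in D\big\},$$

and $a$ is a KKT point if this set is nonempty. A multiplier $y^*$ satisfies the *Gårding inequality* if, for some $\alpha,\beta>0$,

$$\text{(G)}\qquad\langle y^*,h''(a)vv\rangle\geq\alpha|v|^2-\beta|v|_K^2\quad\text{for all }v\in X .$$

In the strong case (G) holds when the left-hand side is a Legendre form. In the weak case it holds for every multiplier, by (S).

Following [17, Theorem 4.1], we introduce the compound term

$$g^\sharp(v,z):=\liminf_{\substack{(t,u)\rightsquigarrow(0_+,v),\ z'\to z\\ a+tu\in D}}2t^{-2}\Big[g\big(h(a)+th'(a)u+\tfrac12t^2z'\big)-g(h(a))-t\langle p,u\rangle\Big]$$

and the test expression

$$\Theta(y^*,v,z):=\langle y^*,h''(a)vv-z\rangle+g^\sharp(v,z).$$

When $X=V$ and $a$ is a KKT point, $g^\sharp(v,z)=+\infty$ for noncritical $v$. Thus (a) below is exactly Penot's necessary condition in that case.

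**4.1 Theorem.** *Suppose $Y$ is separable and (S) holds. Let $f=g\circ h+i_D$. For almost every $p$, at every point $a$ having a multiplier which satisfies (G), one has*

$$\min_{z\in Y}\Theta(y^*,v,z)=f''(a,p,v)\quad\text{for all }y^*\in M(a,p),\ v\in V, \tag{12}$$

*and the following assertions are equivalent:*

(a) *for each $v\in V$ and $z\in Y$ there is $y^*\in M(a,p)$ with $\Theta(y^*,v,z)\geq0$;*

(b) *$\Theta(y^*,v,z)>0$ for all $y^*\in M(a,p)$, $v\in V\setminus\{0\}$ and $z\in Y$;*

(c) *$a$ is a local solution of $(\mathscr C_p)$;*

(d) *for some $c>0$ one has $f_p(x)\geq f_p(a)+c|x-a|^2$ for $x$ near $a$.*

**Proof.** The function $f$ is l.s.c. Take $N\geq1$ an integer, $s\in\mathbb Q$, and $y$ in a fixed countable dense subset of $Y$. Let $\mathscr B_{N,y,s}$ be the set of pairs $(a,p)$ having a multiplier $y^*$ with $\|y^*\|\leq N$ and $\langle y^*,y\rangle\geq s$. It is closed, by weak* sequential compactness of the balls of $Y^*$. We discard the null sets which Proposition 3.2 associates with these countably many sets.

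If $y^*\in M(a,p)$, then (S) gives, for $x\in D$ tending to $a$ in $X$,

$$f_p(x)-f_p(a)\geq\langle y^*,h(x)-h(a)-h'(a)(x-a)\rangle=\tfrac12\langle y^*,h''(a)(x-a)(x-a)\rangle+o(|x-a|^2).$$

Choosing a multiplier which satisfies (G), we see that $a$ is a proximal critical point.

By (S) again, when $(t,u)\rightsquigarrow(0_+,v)$,

$$h(a+tu)=h(a)+th'(a)u+\tfrac12t^2h''(a)vv+o(t^2). \tag{13}$$

Hence, for every multiplier,

$$\Theta(y^*,v,h''(a)vv)\leq f''(a,p,v). \tag{14}$$

For the opposite inequality, fix any $y^*\in M(a,p)$, $v\in V$, $z\in Y$ and $\varepsilon>0$. Put $b=z-h''(a)vv$. Choose $N\geq\|y^*\|$, then $y$ with $\|y-b\|\leq\varepsilon/N$, then $s$ with $0\leq\langle y^*,y\rangle-s\leq\varepsilon$. We have $(a,p)\in\mathscr B_{N,y,s}$. Let $(a_t,p_t)$ be an arc at $(a,p)$ in this set, with velocity $(w,d)$. It carries multipliers $y_t^*\in M(a_t,p_t)$ with

$$\|y_t^*\|\leq N,\qquad\langle y_t^*,b\rangle\geq\langle y^*,b\rangle-3\varepsilon .$$

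Consider any sequence $(t,u,z')$ as in the definition of $g^\sharp(v,z)$. Put $x_t=a+tu$ and $y_t=h(a)+th'(a)u+\frac12t^2z'$. By (13), $y_t=h(x_t)+\frac12t^2b+o(t^2)$. Since $y_t^*\in\partial g(h(a_t))$,

$$g(y_t)\geq f(a_t)+\langle y_t^*,h(x_t)-h(a_t)\rangle+\tfrac12t^2(\langle y^*,b\rangle-3\varepsilon)+o(t^2).$$

Let $c=N(1+\|h''(a)\|)$, the norm being that of bilinear maps on $V$. As $x_t\in D$, Taylor's formula at $a_t$ gives, for small $t$,

$$\langle y_t^*,h(x_t)-h(a_t)\rangle\geq\langle p_t,x_t-a_t\rangle-\tfrac12c|x_t-a_t|^2 .$$

Therefore $g(y_t)-f(a)-t\langle p,u\rangle$ is at least

$$f_p(a_t)-f_p(a)+\langle p_t-p,x_t-a_t\rangle-\tfrac12c|x_t-a_t|^2+\tfrac12t^2(\langle y^*,b\rangle-3\varepsilon)+o(t^2).$$

Dividing by $t^2/2$ and passing to the limit, we get

$$\Theta(y^*,v,z)\geq f''(a,p,w)+2\langle v-w,d\rangle-c|v-w|^2-3\varepsilon .$$

Take the supremum over the arcs, use (7), and let $\varepsilon\to0$. Together with (14), this proves (12).

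By (12) and (14), assertions (a) and (b) are equivalent to the assertions with the same labels in Theorem 1.2. That theorem concludes the proof. □

We turn to $(\mathscr M_p)$, with $k:X\to Z$, $j_p=j-\langle p,\cdot\rangle$ and $F=B\cap k^{-1}(C)$. A multiplier at $a\in F$ is an element $z^*$ of the normal cone $N(C,k(a))$ such that the Lagrangian $l=j_p+z^*\circ k$ satisfies $-l'(a)\in N(B,a)$.

The compound tangent set $S_{v,B}$ of [17] consists of the limits of sequences $(z_n,r_n)$ in $Z\times\mathbb R$ for which there are $(t_n,u_n)\rightsquigarrow(0_+,v)$ with

$$a+t_nu_n\in B,\qquad k(a)+t_nk'(a)u_n+\tfrac12t_n^2z_n\in C,\qquad t_nj_p'(a)u_n+\tfrac12t_n^2r_n\leq0 .$$

This definition does not involve $k'(a)v$, so it keeps its meaning for $v\in V\setminus X$.

**4.2 Theorem.** *Suppose $Z$ is separable and $h=(k,j)$ satisfies (S). For almost every $p$, the following holds at every KKT point $a$ of $(\mathscr M_p)$ in the weak case, and at every KKT point where some $l''(a)$ is a Legendre form in the strong case. The function*

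$$q(v):=l''(a)vv-\sup\{r+\langle z^*,z\rangle:(z,r)\in S_{v,B}\}$$

*does not depend on the multiplier $z^*$. It is a nondegenerate quadratic form of finite index on a linear subspace of $V$, and is $+\infty$ elsewhere. The following assertions are equivalent:*

(a) *for each $v\in V$ and $(z,r)\in S_{v,B}$, some multiplier satisfies $l''(a)vv\geq r+\langle z^*,z\rangle$;*

(b) *$q(v)>0$ for each $v\in V\setminus\{0\}$;*

(c) *$a$ is a local solution of $(\mathscr M_p)$;*

(d) *for some $c>0$ one has $j_p(x)\geq j_p(a)+c|x-a|^2$ for $x\in F$ near $a$.*

**Proof.** We use the rewriting of [17, Theorem 3.1], namely $D=B$, $Y=Z\times\mathbb R$ and $g(z,s)=i_C(z)+s$. The multipliers become the pairs $y^*=(z^*,1)$. From the definitions,

$$g^\sharp(v,(z,s))=s-\sup\{r:(z,r)\in S_{v,B}\},$$

with $\sup\emptyset=-\infty$. Hence

$$\Theta(y^*,v,(z,s))=l''(a)vv-\langle z^*,z\rangle-\sup\{r:(z,r)\in S_{v,B}\}.$$

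So (12) says that $q=f''(a,p,\cdot)$, and Theorems 4.1 and 1.2 apply. □

These theorems do not assert that multipliers exist. Local solutions without multipliers are still covered by Corollary 1.3.

## 5. Application to optimal control

Let $\Omega\subset\mathbb R^N$, $N\leq3$, be a smooth bounded domain, and let $X=H=L^2(\Omega)$. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and of class $C^2$. To a control $x$ we associate the state $y_x\in H^2(\Omega)\cap H_0^1(\Omega)$ solving $-\Delta y+\phi(y)=x$. Given $y_d\in L^2(\Omega)$ and $\nu\geq0$, consider $(\mathscr M_p)$ with

$$j(x)=\tfrac12|y_x-y_d|_H^2+\tfrac12\nu|x|_H^2$$

and an arbitrary closed convex set $B$ of controls.

**5.1 Corollary.** (a) *Let $\nu>0$, $Z=C(\bar\Omega)$ and $k(x)=y_x$, and let $C\subset Z$ be any closed convex set. For every $\gamma$ as in Section 1 and almost every $p$, the conclusions of Theorem 4.2 hold at all KKT points, with the norm of $L^2(\Omega)$.*

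(b) *Let $\nu=0$, with no state constraint, and let $\Sigma=(-\Delta)^{-s}$ with $N/2<s<4-N/2$. For almost every $p$ they hold at all KKT points, with $|v|=|\Delta^{-1}v|_H$. In particular, every local solution $a$ satisfies*

$$j_p(x)\geq j_p(a)+c\,|y_x-y_a|_H^2$$

*for some $c>0$ and all $x\in B$ near $a$.*

**Proof.** By the implicit function theorem, $x\mapsto y_x$ is of class $C^2$ into $H^2(\Omega)\subset C(\bar\Omega)$. With $R_x=(-\Delta+\phi'(y_x))^{-1}$, its second derivative in the direction $v$ is $-R_x(\phi''(y_x)(R_xv)^2)$. Moreover

$$j''(x)vv=\nu|v|_H^2+\int_\Omega\big(1-\phi''(y_x)R_x(y_x-y_d)\big)(R_xv)^2 .$$

The operator $R_x$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$. So for $\nu>0$ every $l''(a)$ is a Legendre form, and (a) is the strong case with $K=\Sigma$.

For (b) take $K=\Delta^{-2}$. The eigenvalues of $-\Delta$ grow like $i^{2/N}$. The bounds on $s$ therefore say that $\Sigma$ has finite trace and that $K$ is admissible. Condition (S) follows from the formula for $j''$ and the identity

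$$R_x=(I-R_x\phi'(y_x))(-\Delta)^{-1}.$$

Every local solution is a KKT point, since $B$ is convex. Finally, the same identity, with a difference quotient of $\phi$ in place of $\phi'$, gives $|y_x-y_a|_H\leq c'|x-a|_K$ near $a$. □

Casas [8] derives growth of the type in (b) from an assumed second order condition. Corollary 5.1 shows that after the tilt such growth holds almost surely at every local solution.

Our last example shows that compound tangent sets are needed. Recall that the usual second order tangent set is $F''(a,v)=\limsup_{t\to0_+}2t^{-2}(F-a-tv)$.

**5.2 Example.** Let $X=H=V=L^2(0,1)$ and let $\gamma$ be the Wiener measure. Let $F$ be the set of Lipschitz trajectories with $x(0)=0$ and $|x'|\leq1$. Put $a_\tau(s)=\min(s,2\tau-s)$ and

$$j(x)=\tfrac12|x-a_{1/2}|_H^2-\tfrac52\Big(\int_0^1(x-a_{1/2})\Big)^2-\int_0^1\big(\tfrac32-2s\big)x(s)\,ds .$$

The Hessian of $j$ is a Legendre form. Define

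$$\omega_p(\tau)=j_p(a_\tau),\qquad\psi_{\tau,p}(s)=\int_s^1\big(p-\nabla j(a_\tau)\big).$$

Since $\partial_\tau a_\tau=2\cdot\mathbf 1_{(\tau,1)}$, we have $\omega_p'(\tau)=-2\psi_{\tau,p}(\tau)$. Direct computation gives $\psi_{1/2,0}(s)=(1-s)(\frac12-s)$ and $\omega_0''(\frac12)=-2$.

Let $p$ be continuous and uniformly small, an event of positive probability. Then $\omega_p$ is $C^2$-close to $\omega_0$, so it has a strict local maximum at some $\tau$ near $\frac12$. Hence $a=a_\tau$ is not a local minimizer of $j_p$ on $F$.

The function $\psi=\psi_{\tau,p}$ is $C^1$-close to $\psi_{1/2,0}$ and vanishes at $\tau$ and $1$. So it is positive on $[0,\tau)$ and negative on $(\tau,1)$. Integration by parts gives

$$j_p'(a)(x-a)=\int_0^1|\psi|\,|x'-a'|\quad\text{for }x\in F .$$

Thus $a$ is a KKT point. This formula also shows that a tangent vector $v$ with $j_p'(a)v=0$ vanishes on $(0,\tau)$ and is constant on $(\tau,1)$.

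If such a $v$ is nonzero, $a+tv$ has a jump proportional to $t$. Its distance to $F$ is then at least $ct^{3/2}$ for some $c>0$, so $F''(a,v)$ is empty. The conditions based on these sets, those of [10,14] and [17, Corollary 1.3], therefore hold at $a$, vacuously for every nonzero critical direction. They accept a non-optimal point with positive probability, whereas by Theorem 4.2 the compound condition almost surely rejects it.

## References

[1] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," *International Mathematics Research Notices* (2025).

[2] K. Bezdek and R. Connelly, "Pushing disks apart: the Kneser–Poulsen conjecture in the plane," *Journal für die reine und angewandte Mathematik* 553 (2002) 221–236.

[3] V.I. Bogachev, *Gaussian Measures* (American Mathematical Society, Providence, 1998).

[4] V.I. Bogachev and B. Goldys, "Second derivatives of convex functions in the sense of A.D. Aleksandrov on infinite-dimensional spaces with measure," *Mathematical Notes* 79 (2006) 454–467.

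[5] J. Bolte, A. Daniilidis and A.S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Mathematics of Operations Research* 36 (2011) 55–70.

[6] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[7] J.M. Borwein and D. Noll, "Second order differentiability of convex functions in Banach spaces," *Transactions of the American Mathematical Society* 342 (1994) 43–81.

[8] E. Casas, "Second order analysis for bang-bang control problems of PDEs," *SIAM Journal on Control and Optimization* 50 (2012) 2355–2372.

[9] C. Christof and G. Wachsmuth, "No-gap second-order conditions via a directional curvature functional," *SIAM Journal on Optimization* 28 (2018) 2097–2130.

[10] R. Cominetti, "Metric regularity, tangent sets and second order optimality conditions," *Applied Mathematics and Optimization* 21 (1990) 265–287.

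[11] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization* 26 (2016) 513–534.

[12] D. Drusvyatskiy and A.S. Lewis, "Generic nondegeneracy in convex optimization," *Proceedings of the American Mathematical Society* 139 (2011) 2519–2527.

[13] P. Dupuis and R.S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations* (Wiley, New York, 1997).

[14] H. Kawasaki, "An envelope-like effect of infinitely many inequality constraints on second order necessary conditions for minimization problems," *Mathematical Programming* 41 (1988) 73–96.

[15] A.S. Kechris, *Classical Descriptive Set Theory* (Springer, New York, 1995).

[16] H. Ota, "Sharp bounds for near-maximizers of Gaussian processes," preprint, arXiv:2611.16233 (2026).

[17] J.-P. Penot, "Optimality conditions in mathematical programming and composite optimization," *Mathematical Programming* 67 (1994) 225–245.

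[18] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[19] J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research* 4 (1979) 425–430.

[20] A.S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space* (Springer, Berlin, 2000).

[21] Z. Wang, "Second-order differentiability of convex functions in infinite dimensions," preprint, arXiv:2612.00623 (2026).
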